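# A Unified Framework of Optimal Size for All Permutation Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large one architecture must be if a discrete setting is to select, from a class of groups, the symmetry that it enforces. Karjol, Kashyap, Gopalan and Prathosh gave such an architecture, built on the $n^2$ pairs of inputs, for the locally symmetric, dihedral and cyclic subgroups of $S_n$. We show that quadratic size suffices for *all* subgroups. We construct one ReLU network with $O(n^2)$ edges such that every $G\le S_n$ is selected by a binary mask on the edges. On inputs with distinct coordinates, the functions of the masked network's output are exactly the $G$-invariant functions. The order $n^2$ is optimal. The features are Lipschitz and invariant everywhere, and the excluded set of inputs can be given any fixed codimension without changing the order of the size. We also show that a non-linear lift is necessary: an affine lift followed by a symmetric function can require $n!/2$ rows.

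## 1 Introduction

A target function is often known to be invariant under some permutations of its inputs, although the permutations themselves are unknown. A learner then needs a model in which the group is a parameter. Each admissible value of that parameter should enforce one symmetry and impose no further restriction.

Karjol et al. (2024, Theorem 3) construct such a model. They lift $x\in[0,1]^n$ to the $n^2$ pairs $(x_i,x_j)$, select some pairs with binary matrices, and apply a symmetric function. On inputs with distinct coordinates, this covers the symmetric, dihedral and cyclic groups $S_{\mathcal I}$, $D_{\mathcal I}$ and $\mathbb Z_{\mathcal I}$ of an index set $\mathcal I\subseteq[n]$. They also treat certain products of these groups.

The three families contain at most $3\cdot 2^n$ groups, whereas $S_n$ has $2^{\Theta(n^2)}$ subgroups (Pyber, 1993a). We give a model that covers every subgroup, and we determine the size of the smallest such model up to a constant factor.

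### 1.1 Contributions

- We construct a single network of size $O(n^2)$ whose masks realize all subgroups of $S_n$ (Theorem 3). The mask is computable from generators in polynomial time. Size $\Omega(n^2)$ is necessary (Theorem 4).
- We obtain exact invariance on all of $\mathbb R^n$, together with two-sided stability bounds that do not depend on the group. Size $O((r+1)!\,n^2)$ reduces the excluded set from codimension $1$ to codimension $r+1$.
- We show why the architecture has to change. With new matrices, the original architecture realizes every 2-closed group (Theorem 5). However, no affine lift with fewer than $n!/2$ rows realizes the alternating group (Theorem 6).

### 1.2 Related Work

#### 1.2.1 Group Equivariance

Zaheer et al. (2017) treat invariance under $S_n$. For a known subgroup $G$, Kicki et al. (2020) obtain universality by summing over $G$, and Maron et al. (2019) do so with tensors of high order. Maron et al. also prove that high order is unavoidable in their model for the alternating group. Dym and Gortler (2022) and Blum-Smith et al. (2024) give inexpensive invariants that separate generic orbits for particular actions. Dym et al. (2024) repair discontinuous canonicalizations by using weights that vanish where a choice becomes ambiguous. We use this idea to handle ties.

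#### 1.2.2 Discrete Groups

The closest result for arbitrary subgroups is that of Aslan et al. (2022). Building on stabilizer chains (Sims, 1970) and the coset representatives of Dixon and Majeed (1988), they project onto a fundamental domain of any known $G\le S_n$. Their projection can fail to be continuous or invariant at ties.

These algorithms already imply that cosets can be labelled by circuits of polynomial size. The difficulty is to reach the optimal order with one fixed circuit. A table of transversals can have order $n^3$ entries, and the compact representation of Jerrum (1986) takes $O(n^2\log n)$ bits.

Our proof borrows several tools. The doubling argument is the one behind shallow Schreier trees (Babai and Szemerédi, 1984; Cooperman et al., 1990). Chains of block systems, and the use of many primes to find elements of small support, appear in Babai et al. (1997). Programmable circuits go back to Waksman (1968) and Valiant (1976).

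#### 1.2.3 Automatic Symmetry Discovery

Karjol et al. (2023) compose a learned linear map with an invariant network chosen for the type of subgroup. Karjol et al. (2024) unify three types and search over them with a bandit algorithm. Soleymani et al. (2026) recover a subgroup of bounded index from regression data in a given finite-dimensional feature space. That work concerns the search, while ours concerns the model being searched. We know of no earlier model of quadratic size that covers all subgroups.

## 2 Proposed Method

### 2.1 Mathematical Preliminaries

Throughout, $n\ge2$, logarithms have base 2, and implied constants are absolute. We write $\|\cdot\|$ for the maximum norm, $t_+=\max\{t,0\}$, and $\operatorname{supp}g$ for the set of points moved by $g$. Permutations act by $(x\circ g)_i=x_{g(i)}$. The orbit of $x$ is $xG$, and
$$d_G(x,x')=\min_{g\in G}\|x\circ g-x'\|.$$

**Definition 2.1.** A map $F$ *realizes* $G$ on an $S_n$-invariant set if the functions $\phi\circ F$ on that set, with $\phi$ arbitrary, are exactly the $G$-invariant functions. Equivalently, two points of the set have the same image under $F$ if and only if they lie in one $G$-orbit.

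**Definition 2.2.** A *network* is an acyclic directed graph in which each non-input node computes $\ell$ or $\ell_+$, where $\ell$ is a fixed linear combination of its predecessors. Its *size* is its number of edges. Designated edges are also multiplied by a coordinate of a *mask* $\theta\in\{0,1\}^p$. Several edges may share a coordinate.

**Definition 2.3.** A *ranking* is a vector whose entries are $1,\dots,n$ in some order. A *move* $(U,V,g)$ consists of nonempty sets $U,V\subseteq[n]$ and a permutation $g$. It replaces a ranking $y$ by $y\circ g$ if $\min_U y<\min_V y$, and otherwise does nothing. Its *weight* is $|U\cup V\cup\operatorname{supp}g|$.

A list of moves *reduces* $H$ to a subgroup $H'$ if its permutations lie in $H$ and it sends rankings in one $H$-orbit to rankings in one $H'$-orbit.

Reductions can be concatenated. A reduction of $G$ to the trivial group computes a *canonical form*, that is, a map $\kappa$ on rankings that is constant on orbits and satisfies $\kappa(y)\in yG$.

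**Definition 2.4.** A *circuit* operates on integers using the following gates:

- addition, subtraction and minimum;
- constants in $\{0,\dots,n\}$, and multiplication by such constants;
- the *branch* $\operatorname{br}(a,b,c,d)$, equal to $c$ if $a<b$ and to $d$ otherwise, used only with $0\le c,d\le n$;
- the *switch*, which returns one of two inputs according to a mask bit.

### 2.2 Problem statement

Let $x_{(1)}\le\dots\le x_{(n)}$ be the sorted coordinates of $x$, with gaps $\delta_t=x_{(t+1)}-x_{(t)}$. Let $\gamma_1\le\dots\le\gamma_{n-1}$ be the gaps in increasing order, and put $\gamma_0=0$. For $0\le r\le n-2$ define
$$X_r=\{x\in[0,1]^n:\gamma_{r+1}(x)>0\}.$$
This is the set of inputs with at least $n-r$ distinct values, and its complement has codimension $r+1$. The domain used by Karjol et al. (2024) is $X=X_0$.

Their architecture consists of the functions
$$x\mapsto\phi\big(M_2\,\rho(M_1x),\ (I-M_1)[x\ \ 0]\big),\tag{1}$$
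where $\rho(x)$ has the $n^2$ rows $(x_i,x_j)$ and $\phi$ is symmetric in the rows of its first argument. Membership in this class alone is no restriction, since $M_1=0$ passes $x$ to $\phi$. The substance of their theorem is that suitable matrices single out the invariant functions of a group. Definition 2.1 makes this requirement explicit. It applies to (1) by regarding the first argument of $\phi$ as a multiset of rows.

We seek the smallest network $F_\theta$ such that every $G\le S_n$ is realized by some mask. The mask takes the role of $(M_1,M_2)$. As in (1), the function $\phi$ is learned separately, and we do not count its size.

### 2.3 Proposed framework

We first construct a canonical form for each group separately. We then fit all these constructions into one circuit, and finally turn that circuit into a continuous network.

**Theorem 1.** *Every $G\le S_n$ is reduced to the trivial group by a list of moves with one stage for each power of two $s<n$, taken in decreasing order. Stage $s$ consists of*

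1. *moves of total weight $O(n^{7/4}\log^4 n)$, followed by*
2. *$O(ns^{-1/4}\log(2s))$ moves whose permutations fix setwise every part of one partition of $[n]$ into parts of size at most $2s$.*

*Proof. (Sketch)* Stage $s$ passes from blocks of size at most $2s$ to blocks of size at most $s$. A subgroup can be reached in a number of moves logarithmic in its index. This gives the second bound unless large alternating groups act on the smaller blocks. We remove these first by sorting, and we lift each comparison to an element of $G$ with small support. Complete proofs are in Appendix B.

The decay in $s$ allows the costs of the stages to be summed without losing a logarithm.

**Theorem 2.** *For each $n$ there is one circuit with $O(n^2)$ gates that, for every $G\le S_n$, computes a canonical form for $G$ under a suitable mask.*

*Proof. (Sketch)* The moves of the first kind fit into a programmable circuit of size $o(n^2)$. A move of the second kind needs only $O(n\log(2s))$ gates, because it permutes within small parts. With $s=2^j$, these moves cost $O\big(n^2\sum_j(j+1)^22^{-j/4}\big)$ in total.

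Our main result transfers this circuit to real inputs.

**Theorem 3 (Unified framework for all subgroups).** *Let $0\le r\le n-2$. There is a network $F_\theta:\mathbb R^n\to\mathbb R^{(r+2)\times n}$ of size $O((r+1)!\,n^2)$, with integer weights in $[-n,n]$ and $O(n^2)$ mask bits, such that every $G\le S_n$ has a mask $\theta_G$ for which $F=F_{\theta_G}$ has the following properties.*

*a) $F$ is $G$-invariant on $\mathbb R^n$ and realizes $G$ on $X_r$.*

*b) For all $x,x'\in\mathbb R^n$,*
$$\frac{\min\{d_G(x,x'),\,\gamma_{r+1}(x)\}}{4(r+1)^2}\ \le\ \|F(x)-F(x')\|\ \le\ 4n\,d_G(x,x').\tag{2}$$

*c) Let $\psi=\phi\circ F$ on $X_r$. If $\psi$ is continuous, then $\phi$ is continuous on $F(X_r)$. If $\psi$ is $L$-Lipschitz and $0<\eta\le1$, then $\phi$ is $4(r+1)^2L/\eta$-Lipschitz on the image of $\{x\in X_r:\gamma_{r+1}(x)\ge\eta\}$. If $r=0$ and $\psi$ is smooth, then $\phi$ can be chosen smooth.*

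*d) The mask $\theta_G$ can be computed from generators of $G$ in deterministic polynomial time.*

*Proof. (Sketch)* For $r=0$, the two rows of $F(x)$ are
$$\operatorname{sort}(x)\qquad\text{and}\qquad\gamma_1(x)\,\kappa(\operatorname{rank}x),$$
where $\kappa$ is the canonical form of Theorem 2. Multiplying every wire of the circuit by $\gamma_1(x)$ turns each gate into a bounded number of ReLU units. For larger $r$, further rows merge the $j\le r$ smallest gaps and pool over the ways of breaking the resulting ties.

For every fixed $r$, the size and the number of mask bits are both of optimal order.

**Theorem 4 (Optimality).** *If a family of maps indexed by $\theta\in\{0,1\}^p$ realizes every subgroup of $S_n$ on $X$, then $p\ge(1/16-o(1))n^2$. The same bound holds for the size of any network whose masks realize every subgroup on $X$.*

*Proof.* The group $S_n$ acts freely on $X$, so different subgroups have different orbits and need different masks. We use the classical count of elementary abelian subgroups. With $k=\lfloor n/2\rfloor$, a set of $k$ disjoint transpositions generates a copy of $\mathbb F_2^k$. The graphs of linear maps $\mathbb F_2^{\lfloor k/2\rfloor}\to\mathbb F_2^{\lceil k/2\rceil}$ give $2^{\lfloor k^2/4\rfloor}$ subgroups of it. Finally, a network with $S$ edges depends on at most $S$ mask bits. ∎

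**Remark 1.** Theorem 2 implies Pyber's upper bound $2^{O(n^2)}$ on the number of subgroups of $S_n$. Our proof uses neither that bound nor the classification of finite simple groups.

### 2.4 Optimization for discovering symmetries

Let $\mathcal G$ be any class of subgroups of $S_n$. By Theorem 3, empirical risk minimization over the functions on $X_r$ that are invariant under some member of $\mathcal G$ is exactly the problem
$$\min_{G\in\mathcal G}\ \min_\phi\ \frac1m\sum_{u=1}^m\ell\big(y^{(u)},\phi(F_{\theta_G}(x^{(u)}))\big).$$
The division used by Karjol et al. (2024), with a discrete outer search and a continuous inner fit, therefore applies to every such class. By part (d), the outer search may propose arbitrary lists of generators.

The selected symmetry can also be read from the model. For any one $x\in X$, a permutation $g$ belongs to $G$ exactly when $F_{\theta_G}(x\circ g)=F_{\theta_G}(x)$.

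## 3 Discussion

The lift in (1) is linear, while ours is piecewise linear. We now examine how far linear lifts can go.

A group is *2-closed* if it contains every permutation that preserves each of its orbits on $[n]^2$ (Wielandt, 1969).

**Theorem 5.** *Every 2-closed $G\le S_n$ is realized on $X$ by the architecture (1), with $M_1=I$ and a real $n^2\times n^2$ matrix $M_2$.*

Automorphism groups of coloured digraphs are 2-closed. Theorem 5 therefore covers all products of symmetric, dihedral and cyclic groups on disjoint index sets, without the restrictions on the factors in Theorem 4 of Karjol et al. (2024). To cover all subgroups, however, neither other matrices nor longer tuples suffice at moderate size.

**Theorem 6.** *Let $Y$ be the product of the symmetric groups on the parts of a partition of $[n]$, and suppose that $G=Y\cap A_n$ is nontrivial. Let $\Lambda:\mathbb R^n\to\mathbb R^{N\times d}$ and $Q:\mathbb R^n\to\mathbb R^{d'}$ be affine. If the multiset of rows of $\Lambda(x)$, together with $Q(x)$, realizes $G$ on $X$, then $N\ge|G|$.*

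*Proof. (Sketch)* If $N<|G|$, every row has a nontrivial stabilizer and is therefore fixed by a transposition in $Y$. This forces invariance under all of $Y$. The argument is related to the lower bound of Maron et al. (2019).

Thus $A_n$ needs $n!/2$ rows, and even an abelian group can need $2^{\lfloor n/2\rfloor-1}$.

**The excluded set.** Theorem 3 has polynomial size for $r=O(\log n/\log\log n)$. Removing the excluded set altogether, at polynomial size and with such weights, would give polynomial-size Boolean circuits for graph isomorphism. Indeed, one could take $G$ to be $S_k$ acting on pairs and evaluate the network on two adjacency vectors.

## 4 Limitations and Conclusion

The smallest masked network that realizes every subgroup of $S_n$ on inputs with distinct coordinates has size $\Theta(n^2)$. This is the order of the pair lift previously used for three families of groups.

The results concern representation. We report no experiments and give no guarantee on the time needed to find the group from data. The network is deep, its constants are not optimized, and masks other than the $\theta_G$ need not correspond to groups. The lower bound concerns binary selection and does not cover trainable real weights of unlimited precision.

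# Appendix

Appendix A works through an example. Appendix B contains the complete proofs.

## A Illustration

Let $G=\langle(1\,2)(5\,6),\,(3\,4)(5\,6)\rangle\le S_6$, which is not 2-closed. Two moves give a canonical form: apply $(1\,2)(5\,6)$ if $y_2<y_1$, and then apply $(3\,4)(5\,6)$ if $y_4<y_3$.

The input $x=(0.5,0.1,0.2,0.9,0.3,0.7)$ has ranking $(4,1,2,6,3,5)$ and smallest gap $0.1$. Only the first move acts, so the second row of $F(x)$ is $0.1\cdot(1,4,2,6,5,3)$. The transposition $(5\,6)$ is not in $G$, and applying it to $x$ changes this row to $0.1\cdot(1,4,2,6,3,5)$.

## B Complete Proofs

We use the following published results.

- **(R1)** A primitive group $P\le S_m$ not containing $A_m$ satisfies $\log|P|=O(\sqrt m\log^2m)$. See Babai (1981) for groups that are not doubly transitive, and Pyber (1993b) for those that are.
- **(R2)** A fixed sequence of $O(m\log^2m)$ compare-and-exchange operations sorts any $m$ numbers (Batcher, 1968).
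- **(R3)** There is a *permutation network* of $O(N\log N)$ switches that can be set to perform any permutation of $N$ wires. The setting is computable in polynomial time (Waksman, 1968).
- **(R4)** For permutation groups given by generators, the following are computable in deterministic polynomial time: orders, orbits, minimal block systems, pointwise stabilizers, stabilizer chains, and kernels and preimages for induced actions (Seress, 2003). This is needed only for Theorem 3(d).

### B.1 Proof of Theorem 1

**Lemma 1.** *Suppose that $H$ permutes the parts of a partition of $[n]$, and let $H_C$ be the setwise stabilizer of a part $C$. Then at most $3\log[H:H_C]$ moves reduce $H$ to $H_C$.*

*Proof.* Let $\Delta$ be the $H$-orbit of $C$ and put $d=|\Delta|=[H:H_C]$. We may assume $d\ge2$. For $\Gamma\subseteq\Delta$ and uniformly random $g\in H$, transitivity gives
$$\mathbb E\,\frac{|\Delta\setminus(\Gamma\cup g\Gamma)|}{d}=\Big(1-\frac{|\Gamma|}{d}\Big)^2.$$
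Starting with $\Gamma_0=\{C\}$, we can therefore choose $g_t\in H$ so that $\Gamma_t=\Gamma_{t-1}\cup g_t\Gamma_{t-1}$ misses at most a fraction $(1-1/d)^{2^t}$ of $\Delta$. Since $(1-1/d)^{d^2}<1/d$, the first $\ell$ with $\Gamma_\ell=\Delta$ satisfies $\ell\le\lceil2\log d\rceil\le3\log d$.

For $t=\ell,\dots,1$, apply the move
$$\Big(\bigcup(\Delta\setminus\Gamma_{t-1}),\ \bigcup\Gamma_{t-1},\ g_t\Big).$$
Let $D$ be the part containing the least entry of $y$ on $\bigcup\Delta$, and suppose that $D\in\Gamma_t$ before this move. If $D\in\Gamma_{t-1}$, nothing happens. Otherwise $D\in g_t\Gamma_{t-1}$, and the move takes the least entry to $g_t^{-1}D\in\Gamma_{t-1}$.

At the end the least entry lies in $C$. If both $y$ and $y\circ h$ have this property, where $h\in H$, then $hC=C$. ∎

**Lemma 2.** *There is an absolute constant $m_0\ge6$ with the following property. Let $N\le S_n$ be supported in $\Omega$, and let $N\to S_m$ be a homomorphism whose image contains $A_m$, where $m\ge m_0$. Then every product of two disjoint transpositions has a preimage that moves at most $4|\Omega|m^{-1/3}\log n$ points.*

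*Proof.* Put $q=\lceil m^{1/3}\rceil\ge2$. By Chebyshev's estimate, the first $q$ odd primes have sum $O(q^2\log q)$, which is at most $m$ if $m_0$ is large enough. Choose $\sigma\in A_m$ with one cycle of each of these prime lengths and no other nontrivial cycles. Let $h\in N$ be a preimage of $\sigma$.

For each of these primes $p$, write the order of $h$ as $p^au$ with $p\nmid u$, and set $h_p=h^u$. The other chosen primes divide $u$, so the image of $h_p$ is a single $p$-cycle. A point is moved by $h_p$ only if $p$ divides the length of its $h$-cycle. That length has at most $\log n$ prime divisors. Hence some $p$ satisfies
$$|\operatorname{supp}h_p|\le|\Omega|(\log n)/q.$$

Since $q\ge2$, there is a 3-cycle whose support meets that of this $p$-cycle in exactly one point. Their commutator is a 3-cycle. If $v\in N$ lifts the first 3-cycle, the commutator lifts to $h_p^{-1}(v^{-1}h_pv)$, which moves at most $2|\operatorname{supp}h_p|$ points. All 3-cycles are conjugate in $A_m$, so each has a lift satisfying the same bound. A product of two disjoint transpositions is a product of two 3-cycles. ∎

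*Proof of Theorem 1.*

**Step 1: The stages.** On each orbit of $G$, choose a maximal chain of $G$-invariant partitions, from the whole orbit down to singletons. The *children* of a non-singleton part $B$ are the parts of the next partition that lie in $B$. There are $m_B\ge2$ of them, all of the same size. By maximality, the setwise stabilizer $G_B$ acts primitively on them.

On each orbit, take the coarsest partition in the chain whose parts have size at most $s$. Together these form a partition $\mathcal P_s$ of $[n]$. Let $K_s\trianglelefteq G$ be the subgroup that fixes every part of $\mathcal P_s$ setwise. Then $K_1=1$, $K_s\le K_{2s}$, and $K_s=G$ for $s\ge n$. It suffices to reduce $K=K_{2s}$ to $K_s$ in stage $s$.

Call $B\in\mathcal P_{2s}$ *split* if $|B|>s$. There are at most $n/s$ split parts, and $\mathcal P_s$ arises from $\mathcal P_{2s}$ by replacing each of them by its children. For $H\le K$, write $H^B$ for the group induced on the children of $B$. Call a split part *large* if
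$$m_B\ge\max\{s^{3/4},m_0\}\quad\text{and}\quad K^B\ge A_{m_B}.$$
Every other split part satisfies
$$\log|K^B|=O(s^{3/4}\log(2s)).\tag{3}$$
If $m_B<\max\{s^{3/4},m_0\}$, this follows from $|K^B|\le m_B!$. Otherwise $K^B$ does not contain $A_{m_B}$, and it is normal in the primitive group induced by $G_B$. If that group contains $A_{m_B}$, then $K^B=1$. If it does not, (R1) gives (3), because $m_B\le2s$.

**Step 2: Localizing the large actions.** Start with $H_0=K$ and go through the large parts in any order. Whenever the current group $H_{i-1}$ acts nontrivially on the children of the current part, call that part $B_i$ and let $H_i$ be the kernel of this action of $H_{i-1}$. We obtain parts $B_1,\dots,B_t$, with $t\le n/s$, and normal subgroups
$$K=H_0>H_1>\dots>H_t\ge K_s$$
of $K$. The group $H_t$ acts trivially on the children of every large part. Put $m_i=m_{B_i}$.

A normal subgroup of $K$ that acts nontrivially on the children of $B_i$ induces at least $A_{m_i}$ there. The intersection of two such subgroups again acts nontrivially, because it contains their commutator and $A_{m_i}$ is perfect.

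For $D\in\mathcal P_{2s}$, let $Z_D\trianglelefteq K$ be the pointwise stabilizer of $D$ in $K$. Say that $D$ is *linked* to $i$ if $H_{i-1}\cap Z_D\le H_i$. Let $\Omega_i$ be the union of the parts linked to $i$, and put
$$N_i=H_{i-1}\cap\bigcap_{D\text{ not linked to }i}Z_D.$$
This group is supported in $\Omega_i$. By the preceding paragraph, $N_i^{B_i}\ge A_{m_i}$.

If $D$ is linked to $i$, then
$$[H_{i-1}Z_D:H_iZ_D]=[H_{i-1}:H_i(H_{i-1}\cap Z_D)]=[H_{i-1}:H_i]\ge m_i!/2\ge2^{m_i}.$$
For fixed $D$, the product over all $i$ of the indices on the left is at most $[K:Z_D]\le(2s)!$. So the $m_i$ for which $D$ is linked to $i$ have sum at most $2s\log(2s)$. Multiplying by $|D|$ and summing over $D$ gives
$$\sum_{i=1}^t m_i|\Omega_i|\le2ns\log(2s).\tag{4}$$

**Step 3: Moves of the first kind.** We treat $B_1,\dots,B_t$ in order. Let $C_1,\dots,C_m$ be the children of $B_i$, where $m=m_i$, and put $z_a=\min_{C_a}y$. These numbers are distinct.

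For distinct $a,b,c,d$ with $a<b$, let $g\in N_i$ be the lift of $(a\,b)(c\,d)$ from Lemma 2. The move $(C_b,C_a,g)$ puts $z_a,z_b$ in increasing order. Its only other possible effect on $z$ is to exchange $z_c$ and $z_d$. Since $C_a\cup C_b\subseteq\operatorname{supp}g$, its weight is at most $4|\Omega_i|m_i^{-1/3}\log n$.

By (R2), we can sort any $m-2$ positions of $z$ with $O(m\log^2m)$ such moves, using the two remaining positions as $c,d$. Sort positions $1,\dots,m-2$, then positions $3,\dots,m$, and then positions $1,\dots,m-2$ again. After the first pass, the two largest values are among the last four positions. After the second, they are in the last two. The third pass therefore gives
$$z_1<\dots<z_{m-2}<\min\{z_{m-1},z_m\}.\tag{5}$$
Since $N_i\le H_{i-1}$ fixes every child of the earlier parts, (5) holds at the end on all of $B_1,\dots,B_t$.

Let $K^*\le K$ be the subgroup fixing each of the first $m_i-2$ children of every $B_i$. If both $y$ and $y\circ g$ satisfy all the conditions (5), where $g\in K$, then $g\in K^*$. Thus these moves reduce $K$ to $K^*$. Using $m_i^{-1/3}\le s^{-1/4}$ and (4), their total weight is
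$$O\Big(s^{-1/4}\log^3n\sum_i m_i|\Omega_i|\Big)=O(ns^{3/4}\log^4n)=O(n^{7/4}\log^4n).$$

**Step 4: Moves of the second kind.** We have $K^*\ge H_t\ge K_s$ and $[K^*:H_t]\le2^t$. Moreover, $H_t/K_s$ embeds in the product of the groups $K^B$ over the split parts that are not large. By (3),
$$\log[K^*:K_s]=O(ns^{-1/4}\log(2s)).$$
Starting from $K^*$, apply Lemma 1 successively to the parts of $\mathcal P_s$. The indices multiply, so at most $3\log[K^*:K_s]$ moves reduce $K^*$ to $K_s$. Their permutations lie in $K$ and hence fix every part of $\mathcal P_{2s}$. ∎

### B.2 Proof of Theorem 2

**Step 1: Lists of small total weight.** We show that one circuit with $O((W+n)\log^2(W+n))$ gates can execute every list of total weight at most $W$. This is a simple form of Valiant's (1976) universal circuit.

A move computes two minima and then uses one branch for each point of its support. Minima and copies are themselves branches:
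$$\min\{a,b\}=\operatorname{br}(a,b,a,b),\qquad a=\operatorname{br}(0,0,0,a).$$
A given list can therefore be executed by $O(W+n)$ branches. After inserting copies, each gate feeds at most two gate inputs. After padding, the number of gates is a power of two $S=O(W+n)$ that depends only on $W$ and $n$. We arrange that the first $n$ gates copy the input and the last $n$ hold the output.

We now construct a circuit $\mathcal U_S$ with $S$ branches and $4S$ external ports, one for each branch input. Its mask can produce any wiring in which each branch input comes from its own port or from an earlier branch, and each branch feeds at most two inputs.

The circuit $\mathcal U_1$ is a single branch. To build $\mathcal U_{2S}$, take two copies of $\mathcal U_S$. Duplicate each of the $S$ branch outputs of the first copy, pad with zeros to $4S$ wires, and pass these wires through a permutation network. At each port of the second copy, a switch chooses between the corresponding routed wire and an external port. Connections within each half are supplied by induction, and connections between the halves by the permutation network.

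By (R3), the sizes satisfy $u(2S)=2u(S)+O(S\log(2S))$, so $u(S)=O(S\log^2(2S))$. Feeding $y$ to the fourth ports of the first $n$ branches, and zero to all other ports, proves the claim.

**Step 2: Moves within small parts.** Consider at most $T$ moves that fix every part of a partition with parts of size at most $2s$, where $s<n$. Place whole parts into bins of capacity $4s$, closing a bin as soon as it holds at least $2s$ points. Then $\lceil n/(2s)\rceil$ bins suffice, with at most $6n$ slots in total.

One permutation network sends the entries of $y$, padded with zeros, to their slots. Another restores the original order at the end.

To execute a move $(U,V,g)$, use switches to replace the entries outside $U$ by $n$, and take the minimum. Do the same for $V$. This uses $O(n)$ gates. One permutation network in each bin produces $y\circ g$, using $O(n\log(2s))$ gates altogether. One branch in each slot then chooses between $y$ and $y\circ g$. Unused moves are given $g=1$.

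The resulting circuit depends only on $n$, $s$ and $T$. It has $O(n\log n+Tn\log(2s))$ gates.

**Step 3: Assembly.** For each stage $s=2^j$, concatenate these two circuits, taking for $W$ and $T$ the bounds of Theorem 1. Those bounds do not depend on $G$. The total number of gates is
$$O(n^{7/4}\log^7n)+O\Big(n^2\sum_{j\ge0}(j+1)^22^{-j/4}\Big)=O(n^2).\qquad∎$$

### B.3 Proof of Theorem 3

**Lemma 3.** *Suppose that a circuit with $S$ gates computes $f_\theta$ on a set of integer inputs. There is a network of size $O(S)$, with integer weights in $[-n,n]$ and the same mask, that sends $(w,wc)$ to $wf_\theta(c)$ for every such input $c$ and every real $w\ge0$.*

*Proof.* Represent each value $a$ by $wa$, so that a constant $k$ becomes $kw$. Linear operations and $\min\{a,b\}=a-(a-b)_+$ commute with this scaling. So does a switch, written as $b+\theta_i(a-b)$.

For a branch $\operatorname{br}(a,b,c,d)$, put $\beta=\min\{w,(wb-wa)_+\}$. Since $a$ and $b$ are integers, $\beta$ equals $w$ if $a<b$ and $0$ otherwise. As $0\le c,d\le n$, the scaled output is
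$$\min\{wc,n\beta\}+\min\{wd,n(w-\beta)\}.\qquad∎$$

Let $\theta_G$ and $\kappa$ be the mask and the canonical form from Theorem 2.

**Step 1: The features.** For $0\le j\le r$, put $w_j=\gamma_{j+1}-\gamma_j$. When $w_j(x)>0$, exactly $j$ gaps are at most $\gamma_j$, and all others are at least $\gamma_{j+1}$. Cutting the sorted coordinates at the larger gaps gives $n-j$ clusters, each of diameter at most $j\gamma_j$. Let $c^j_i(x)$ be the number of the cluster containing $x_i$, counted from below. Then
$$w_jc^j_i=w_j+\sum_{t=1}^{n-1}\min\big\{w_j,\ (\delta_t-\gamma_j)_+,\ (x_i-x_{(t)})_+\big\}.\tag{6}$$
Indeed, a summand equals $w_j$ when gap $t$ is a cut below $x_i$, and vanishes otherwise. If $w_j=0$, the right side is zero.

A ranking $y$ *refines* a vector $c$ if $c_i<c_k$ implies $y_i<y_k$. Let $\kappa^*(c)$ be the lexicographically least $\kappa(y)$ over all rankings $y$ that refine $c$. The rows of $F(x)$ are $\operatorname{sort}(x)$ and
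$$R_j(x)=w_j(x)\,\kappa^*(c^j(x)),\qquad0\le j\le r,$$
with $R_j(x)=0$ when $w_j(x)=0$.

The weights $w_j$ are symmetric functions, and $c^j(x\circ g)=c^j(x)\circ g$. A ranking $y$ refines $c$ exactly when $y\circ g$ refines $c\circ g$. Since $\kappa$ is constant on $G$-orbits, $F$ is $G$-invariant.

**Step 2: The network.** We first enumerate the refinements of $c=c^j$ by a fixed circuit. Let $y^0$ be the ranking of the keys $nc_i+i$, and set $\nu_i=y^0_i-c_i+1$.

Suppose that the first $a$ clusters contain $n_a$ points in total, with $n_0=0$. Then $\nu$ maps cluster $a$ bijectively onto the interval
$$J_a=\{n_{a-1}-a+2,\dots,n_a-a+1\}.$$
These intervals cover $[j+1]$, and each interval after the first meets the union of the earlier ones in exactly one point. Linear orders on two sets that share exactly one point have a common extension. By induction, any choice of linear orders on the $J_a$ extends to a linear order on $[j+1]$.

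It follows that the refinements of $c$ are exactly the rankings of the keys
$$(j+1)c_i+\tau(\nu_i),\qquad\tau\in S_{j+1}.$$
For each fixed $\tau$, the keys and their ranking are computed by $O(n^2)$ gates, using pairwise comparisons. Apply a copy of the circuit of Theorem 2 to each ranking, with the same mask for all copies. The lexicographic minimum of two rankings takes $O(n)$ branches. Hence $\kappa^*(c)$ is computed by $O((j+1)!\,n^2)$ gates.

By (R2), a network of size $O(n\log^2n)$ computes $\operatorname{sort}(x)$ and all the $\gamma_j$. Formula (6) supplies $w_jc^j$ with $O(n^2)$ further edges. Lemma 3 then gives $R_j$, including the value zero when $w_j=0$. Since $\sum_{j\le r}(j+1)!\le2(r+1)!$, the size is as stated.

**Step 3: The upper bound in (2).** Sorting is 1-Lipschitz, so each $\gamma_j$ is 2-Lipschitz and each $w_j$ is 4-Lipschitz. On $\{w_j>0\}$, formula (6) shows that $c^j$ is continuous. As it is integer valued, it is locally constant there.

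If $w_j>0$ on the whole segment from $x$ to $x'$, then $c^j$ is constant on that segment, and $\|R_j(x)-R_j(x')\|\le4n\|x-x'\|$. If $w_j$ vanishes somewhere on the segment, then all entries of $R_j(x)$ and $R_j(x')$ lie in $[0,4n\|x-x'\|]$, and the same bound holds. Invariance lets us replace $\|x-x'\|$ by $d_G(x,x')$.

**Step 4: The lower bound in (2).** Put $\varepsilon=\|F(x)-F(x')\|$, and use primes for quantities evaluated at $x'$. If $w_j\le2\varepsilon$ for all $j\le r$, then $\gamma_{r+1}=\sum_{j\le r}w_j\le2(r+1)\varepsilon$, and the bound holds.

Otherwise let $j$ be least with $w_j>2\varepsilon$. Then $\gamma_j\le2j\varepsilon$. The sorted vectors differ by at most $\varepsilon$, so $\gamma_j'\le(2j+2)\varepsilon$.

The largest entry of $R_j$ is $nw_j$. Hence $|w_j-w_j'|\le\varepsilon/n$, and in particular $w_j'>0$. For the rankings $k=\kappa^*(c^j(x))$ and $k'=\kappa^*(c^j(x'))$ we obtain
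$$w_j\|k-k'\|\le\|w_jk-w_j'k'\|+n|w_j-w_j'|\le2\varepsilon<w_j.$$
Therefore $k=k'$. So there are refinements $y$ of $c^j(x)$ and $y'$ of $c^j(x')$ with $y'=y\circ g$ for some $g\in G$.

For every $i$, the numbers $x_{g(i)}$ and $x_{(y_{g(i)})}=x_{(y'_i)}$ lie in one cluster of $x$. Likewise, $x'_i$ and $x'_{(y'_i)}$ lie in one cluster of $x'$. Thus
$$|x_{g(i)}-x'_i|\le j\gamma_j+\varepsilon+j\gamma'_j\le(4j^2+2j+1)\varepsilon\le4(r+1)^2\varepsilon.$$
This proves (b). If $x\in X_r$ and $F(x)=F(x')$, then (b) gives $d_G(x,x')=0$. Together with Step 1, this proves (a).

**Step 5: Regularity.** Suppose that $F(x^{(k)})\to F(x)$, with all points in $X_r$. Since $\gamma_{r+1}(x)>0$, inequality (2) gives $d_G(x,x^{(k)})\to0$. Continuity and invariance of $\psi$ then give continuity of $\phi$.

On the cube we have $d_G\le1$, so $\min\{d_G,\eta\}\ge\eta\,d_G$. An invariant $L$-Lipschitz function satisfies $|\psi(x)-\psi(x')|\le L\,d_G(x,x')$. Combining these facts with (2) gives the Lipschitz claim.

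For $r=0$, define $\phi(v,u)=\psi(v\circ\operatorname{rank}u)$ for $v\in X$ and $u$ with distinct entries. At $(v,u)=F(x)$, the argument of $\psi$ lies in $xG$, so $\phi\circ F=\psi$. Since $\operatorname{rank}u$ is locally constant, $\phi$ is as smooth as $\psi$. This proves (c).

**Step 6: Computing the mask.** By (R4), the partitions, subgroups and lifts in Appendix B.1 are computable in polynomial time. The powers in Lemma 2 are obtained by repeated squaring.

It remains to choose the elements $g_t$ in Lemma 1, that is, to find $g\in H$ for which $|\Gamma\cap g\Gamma|$ is at most its mean. For $H'\le H$, the mean over a coset $gH'$ is
$$\sum_O\frac{|\Gamma\cap O|\,|g^{-1}\Gamma\cap O|}{|O|},$$
where $O$ ranges over the $H'$-orbits in $\Delta$. Descend a point stabilizer chain of $H$, each time choosing among at most $n$ subcosets one with least mean. The mean never increases, so the final element is suitable.

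Once the moves are known, (R3) gives the switch settings in Appendix B.2. This proves (d). ∎

### B.4 Proof of Theorem 5

Number the orbits of $G$ on $[n]^2$, and let $t_{ij}\in[n^2]$ be the number of the orbit of $(i,j)$. Regard $t$ as a column vector and set
$$M_1=I,\qquad M_2=\alpha\Big(I+\frac2n\,t\,\mathbf 1^{\top}\Big),\qquad\alpha=\frac1{2n^3+1}.$$
The second argument of $\phi$ in (1) is then zero. Put $\Sigma=\sum_ix_i$, which is positive on $X$. Row $(i,j)$ of the first argument is
$$\alpha\,(x_i+2t_{ij}\Sigma,\ x_j+2t_{ij}\Sigma)\in[0,1]^2.$$

The sum of the first column is a fixed positive multiple of $\Sigma$, so the multiset of rows determines $\Sigma$. Since $0\le x_i\le\Sigma$, each row then determines its triple $(t_{ij},x_i,x_j)$. Conversely, the multiset of these triples determines the multiset of rows.

The multiset of triples is $G$-invariant. Suppose that $x,x'\in X$ have the same multiset. Then they have the same set of values, so $x'=x\circ g$ for some $g\in S_n$. As the values are distinct, matching the triples gives $t_{ij}=t_{g(i)g(j)}$ for all $i,j$. Since $G$ is 2-closed, $g\in G$. ∎

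### B.5 Proof of Theorem 6

Fix $g\in G$. The set $X$ has nonempty interior and is covered by the finitely many sets
$$\{x:\Lambda(x\circ g)=P\Lambda(x),\ Q(x\circ g)=Q(x)\},$$
where $P$ ranges over the $N\times N$ permutation matrices. Each of these sets is empty or an affine subspace, so one of them is $\mathbb R^n$. Thus $G$ fixes $Q$ and preserves the multiset of rows of $\Lambda$, regarded as affine maps.

Suppose that an affine map $x\mapsto a_0+\sum_ia_ix_i$, with vector coefficients, is fixed by some $g\in G\setminus\{1\}$. Choose $i$ with $g(i)\ne i$. Then $a_i=a_{g(i)}$, so the map is fixed by the transposition $(i\ \,g(i))\in Y\setminus G$. Since $[Y:G]=2$, its $Y$-orbit equals its $G$-orbit.

This applies to $Q$, because $G\ne1$. If $N<|G|$, it also applies to every row, since the $G$-orbit of a row has at most $N$ elements. In that case $Y$ fixes $Q$ and preserves the multiset of rows. But on $X$ every $Y$-orbit consists of two $G$-orbits, so $G$ is not realized. ∎
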